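# Regret Analysis of Thompson Sampling in Smooth and Strongly Convex Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling (TS) is nearly optimal in linear bandits and can fail badly in convex bandits, but it is not known how much curvature prevents this failure. We analyze the worst-case Bayesian regret of TS over $T$ rounds for smooth convex losses with condition number $\kappa$ in dimension $d$. In the stochastic setting, we show that the regret is $\mathrm{poly}(d,\log T)\sqrt T$ if and only if $\kappa=1+O(d^{-1/2})$. In particular, every fixed $\kappa>1$ allows linear regret for a number of rounds exponential in $d$. In fixed dimension, the regret has order $\min\{\kappa^{(d-1)/8}\sqrt T,\ T^{(d+3)/(d+7)}\}$ up to a factor $\log T$. In the adversarial setting, the order is $T^{(d+2)/(d+4)}$ for every fixed $\kappa>1$, again up to a factor $\log T$.

**Table 1.** Worst-case Bayesian regret of TS. Constant factors and logarithms of $T$ are omitted, and $c,C$ are universal constants. Only the upper bound in the last row hides a constant that depends on $d$. The last row is adversarial and the others are stochastic.

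| Losses | Upper bound | Lower bound | Source |
|---|---|---|---|
| Lipschitz convex, $d=1$ | $\sqrt T$ | – | Bakhtiari et al. (2025) |
| Lipschitz convex, large $d$ | – | $\min\{T,e^{cd}\}$ | Bakhtiari et al. (2025) |
| $\kappa\le1+1/(30\sqrt d)$ | $d\sqrt T$ | – | Theorem 3.1 |
| $\kappa=1+r/\sqrt d$, $1\le r\le\sqrt d/30$ | $d^{Cr^2}\sqrt T$ | $\min\{T,(d^{cr}+e^{cr^2})\sqrt T\}$ | Theorem 3.1, Proposition 3.2 |
| $42\le\kappa\le\infty$ | $\min\{(C\kappa)^{\frac{d-1}8}\sqrt T,T^{\frac{d+3}{d+7}}\}$ | $\min\{(c\kappa)^{\frac{d-1}8}\sqrt T,T^{\frac{d+3}{d+7}}\}$ | Theorem 3.4, Proposition 3.5 |
| Adversarial, $\gamma=1-1/\kappa$ | $\sqrt T+\gamma^{\frac d{d+4}}T^{\frac{d+2}{d+4}}$ | $\sqrt T+\gamma^{\frac d{d+4}}T^{\frac{d+2}{d+4}}$ | Theorem 4.1, Proposition 4.2 |

## 1 Introduction

In a convex bandit, a learner repeatedly chooses a point of a convex body in $\mathbb R^d$ and observes a noisy value of an unknown convex loss. Its regret is its total loss minus that of the best fixed point. Specially designed algorithms attain regret $\tilde O(\mathrm{poly}(d)\sqrt T)$, both for well-conditioned losses (Hazan and Levy, 2014) and for general convex losses (see Bakhtiari et al., 2026). Thompson sampling (Thompson, 1933) needs no special design: it draws each action from the posterior distribution of the best point. In linear bandits, this rule has Bayesian regret $\tilde O(d\sqrt T)$ for every prior (Russo and Van Roy, 2016; Dong and Van Roy, 2018).

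We ask how far that guarantee extends to losses with curvature. Bakhtiari et al. (2025) proved that TS has regret $\tilde O(\sqrt T)$ for convex losses on an interval, and that it can fail catastrophically for Lipschitz convex losses in high dimension. Polynomial bounds are known for convex ridge functions, which depend on a single direction (Bakhtiari et al., 2025; Li, 2026). Smooth rewards without convexity were studied by Grant and Leslie (2020), and curved action sets with linear rewards by Abeille et al. (2025).

These results leave the standard class of smooth and strongly convex losses unresolved, for two reasons. First, a loss with $\kappa=1$ is a known quadratic plus an affine function, so the linear theory applies, but the class is infinite-dimensional for every $\kappa>1$. Second, the known lower bound is stated for the Lipschitz class and does not determine the effect of the condition number. For which $\kappa$, then, does TS have polynomial regret, and what is its regret otherwise?

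An answer needs two ingredients. For upper bounds, we must count how many losses can look alike at each other's minimizers, since these are the only points that TS plays. For lower bounds, we must construct many such losses without violating the curvature constraints.

We reduce the first task to a deterministic packing problem. Optimality of the sampled points gives an inequality for every pair of them. When $\kappa$ is close to one, these inequalities produce a low-rank matrix that is close to the identity. For general $\kappa$, they force the reflection of one point through another to lie outside the convex hull of the points, which yields disjoint convex bodies whose volumes we compare. For the second task, we place the minimizers on spherical codes and interpolate.

Our contributions are the following.

- We locate the threshold for polynomial regret in the stochastic setting at $\kappa-1\asymp d^{-1/2}$ (Theorem 3.1, Proposition 3.2, and Corollary 3.3). For $\kappa\le1+1/(30\sqrt d)$, the regret is $O(d\sqrt T\log T)$.
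- We determine the joint dependence on $\kappa$ and $T$ in every dimension, up to a factor $\log T$ and a universal rescaling of $\kappa$ (Theorem 3.4 and Proposition 3.5). This includes smooth losses that are not strongly convex.
- We determine the adversarial regret of TS in every fixed dimension up to a factor $\log T$ (Theorem 4.1 and Proposition 4.2). It has order $\sqrt T$ only when $\kappa=1$.

Section 2 defines the model, and Sections 3 and 4 state the results. Section 6 relates the threshold to misspecified linear bandits. Appendix A gives the origins of the techniques, and Appendices B–D contain the proofs.

## 2 Problem Setting

We write $\|\cdot\|$ for the Euclidean norm and $B$ for its closed unit ball. The letters $c,C$ denote positive universal constants whose values may change between occurrences. The horizon is $T\ge2$, and the action set is a convex body $\mathcal X\subset\mathbb R^d$ of diameter at most one.

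**Assumption 2.1 (Curvature).** For a given $\kappa\in[1,\infty]$, each loss is a differentiable function $f:\mathbb R^d\to\mathbb R$ with
$$
\frac1{2\kappa}\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac12\|y-x\|^2\qquad(x,y\in\mathbb R^d).\tag{1}
$$
On $\mathcal X$, it satisfies $0\le f\le1$ and $\|\nabla f\|\le1$.

Let $\mathcal F_\kappa$ be this class, and put $\gamma=1-1/\kappa$. Condition (1) says that $f$ is $1/\kappa$-strongly convex and has a $1$-Lipschitz gradient. The class grows with $\kappa$ and is closed under expectations.

The losses $(f_1,\dots,f_T)$ are drawn from a known prior on $\mathcal F_\kappa^T$. In round $t$, the learner plays $X_t\in\mathcal X$ and observes $Y_t$. Given the losses, the past, and $X_t$, the variable $Y_t$ is Bernoulli with mean $f_t(X_t)$. The upper bounds use only that $Y_t\in[0,1]$ and that it has this mean.

Let $X^\star$ be any measurable choice of a minimizer of $\sum_tf_t$ over $\mathcal X$. TS draws $X_t$, with fresh randomness, from the conditional law of $X^\star$ given $(X_s,Y_s)_{s<t}$. Its Bayesian regret is
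$$
\mathrm{BR}_T=\mathbb E\sum_{t=1}^T\bigl(f_t(X_t)-f_t(X^\star)\bigr).
$$
A prior is *stochastic* if $f_1=\dots=f_T$ almost surely. Let $V_T(d,\kappa)$ be the supremum of $\mathrm{BR}_T$ over action sets, stochastic priors, and choices of $X^\star$. Define $V_T^{\mathrm{adv}}(d,\kappa)$ in the same way with all priors allowed. Our lower bounds use $\mathcal X=B/2$, finitely supported priors, and unique minimizers.

## 3 The Stochastic Case

### 3.1 Condition Numbers Near One

**Theorem 3.1.** Let $1\le\kappa\le1+1/30$ and $k=\max\{1,\lceil800\,d(\kappa-1)^2\rceil\}$. Then
$$
V_T(d,\kappa)\le C\,(9d/k)^{k/2}\sqrt{dT}\,\log T.
$$
In particular, $V_T(d,\kappa)\le Cd\sqrt T\log T$ when $\kappa\le1+1/(30\sqrt d)$.

Appendix C.1 contains the proof. For comparison, Shamir (2013) showed under Gaussian noise that every algorithm has regret $\Omega(d\sqrt T)$ on isotropic quadratics when $T\ge d^2$.

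**Proof sketch.** The regret is controlled by the largest size of a family of losses $f_i$, with approximate minimizers $x_i$, of the following kind. Each $f_i$ nearly agrees with a reference value $v_j$ at every $x_j$ with $j\ne i$, and lies about $\varepsilon$ below $v_i$ at $x_i$ (Lemma B.1). Adding the optimality conditions of two members gives
$$
\|x_i-x_j\|^2\le7\kappa\varepsilon .
$$
Replacing each loss by an isotropic quadratic therefore changes its values at these points by $O((\kappa-1)\varepsilon)$. The result is a matrix of rank at most $d+2$ that is close to the identity. We bound its size through its entrywise $k$th power.

**Proposition 3.2.** For $d\ge4$ and $1\le\kappa\le2$,
$$
V_T(d,\kappa)\ge c\min\Bigl\{T,\ \bigl(d^{\,c(\kappa-1)\sqrt d}+e^{\,c(\kappa-1)^2d}\bigr)\sqrt T\Bigr\}.
$$

The construction starts from isotropic quadratics centered at nearly orthogonal vectors. Small bumps then give each quadratic the same value at all the other centers. Appendix C.2 proves the proposition and the following consequence.

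**Corollary 3.3.** For a sequence $(\kappa_d)_{d\ge1}$ in $[1,\infty)$, the following are equivalent.

1. There is an $a>0$ such that $V_T(d,\kappa_d)\le(2d\log T)^a\sqrt T$ for all $d\ge1$ and $T\ge2$.
2. $\sup_d\sqrt d\,(\kappa_d-1)<\infty$.

### 3.2 General Condition Numbers

**Theorem 3.4.** For $d\ge1$ and $\kappa\in[1,\infty]$,
$$
V_T(d,\kappa)\le C\min\Bigl\{(C\kappa)^{(d-1)/8}\sqrt T,\ T^{(d+3)/(d+7)}\Bigr\}\log T .
$$
Here and below, the first entry of the minimum is omitted when $\kappa=\infty$.

Appendix C.3 contains the proof.

**Proof sketch.** We split a family as above into $C^d$ groups on which the reference values and the linear parts of the losses are nearly constant. Fix a group and let $P$ be its convex hull. The loss $f_i$ rises by some $\delta_i\asymp\varepsilon$ from $x_i$ to $x_j$. By convexity, it rises by at least about $2\delta_i$ at the reflected point $2x_j-x_i$, but by at most about $\delta_i$ on $P$. Smoothness puts the reflected point at distance at least $\sqrt\varepsilon/2$ from $P$. A set of diameter $D$ with this property has at most $C^d(D/\sqrt\varepsilon)^{(d-1)/2}$ points (Lemma C.4). Finally, $D^2\le\min\{1,7\kappa\varepsilon\}$.

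**Proposition 3.5.** For $d\ge1$ and $\kappa\in[42,\infty]$,
$$
V_T(d,\kappa)\ge c\min\Bigl\{(\kappa/42)^{(d-1)/8}\sqrt T,\ T^{(d+3)/(d+7)}\Bigr\}.
$$
Moreover, $V_T(d,\kappa)\ge\sqrt T/32$ for every $\kappa\ge1$.

Appendix C.4 contains the proof. In the plane, for example, the worst-case regret is $\min\{\kappa^{1/8}\sqrt T,T^{5/9}\}$ up to a factor $O(\log T)$. Smoothness alone thus fails to give the rate $\sqrt T$ in every dimension $d\ge2$.

## 4 The Adversarial Case

Bubeck et al. (2015) obtained regret $\tilde O(\sqrt T)$ for arbitrary priors on sequences of convex losses on an interval, using a modification of TS. We show that unmodified TS misses this rate even when the losses are very well conditioned.

**Theorem 4.1.** There is a constant $C_d$, depending only on $d$, such that for every $\kappa\in[1,\infty]$,
$$
V_T^{\mathrm{adv}}(d,\kappa)\le C_d\Bigl(\sqrt T+\gamma^{d/(d+4)}T^{(d+2)/(d+4)}\Bigr)\log T .
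$$

**Proposition 4.2.** For $d\ge1$ and $\kappa\in[1,\infty]$,
$$
V_T^{\mathrm{adv}}(d,\kappa)\ge c\Bigl(\sqrt T+\gamma^{d/(d+4)}T^{(d+2)/(d+4)}\Bigr).
$$

Appendix D contains both proofs.

**Proof sketch.** The point $X^\star$ need not minimize the current loss, so the pairwise distance bound is lost. For the upper bound, we restore it by partitioning $\mathcal X$ into cells of diameter about $\sqrt{\varepsilon/\gamma}$. For the lower bound, the first half of the sequence is a fixed quadratic with a small hidden dent. The second half moves the best point in hindsight to the dent.

## 5 Conclusion

Thompson sampling has a polynomial guarantee on smooth and strongly convex losses exactly when the condition number is $1+O(d^{-1/2})$. In fixed dimension, a finite condition number gives the stochastic rate $\sqrt T$ with a factor $\kappa^{(d-1)/8}$, and smoothness alone gives $T^{(d+3)/(d+7)}$. Against adversarial priors, every fixed $\kappa>1$ gives $T^{(d+2)/(d+4)}$.

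Two gaps remain. Our upper bounds carry a factor $\log T$. Also, for $\kappa=1+r/\sqrt d$ with a large fixed $r$, we determine the degree of the polynomial in $d$ only between the orders $r$ and $r^2$.

## 6 Discussion

The scale $d^{-1/2}$ is familiar from misspecified linear bandits, where nearly orthogonal feature vectors give lower bounds for every algorithm (Du et al., 2020; Lattimore et al., 2020). By (1), a loss in $\mathcal F_\kappa$ differs on $\mathcal X$ from an isotropic quadratic by at most $\kappa-1$ times its optimality gap. Errors proportional to the gap were studied by Liu et al. (2023).

In our setting, however, the problem itself stays easy above the threshold, since other algorithms have polynomial regret for all convex losses. The difficulty comes from the choice of actions. Our stochastic lower bounds apply to any learner that plays only minimizers of losses in the support of the prior. Such a learner never visits the points at which convexity would reveal the direction of the optimum.

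The gap between the degrees $r$ and $r^2$ also has a geometric counterpart. The proof of Proposition 3.2 accepts any family of unit vectors whose inner products are at most $(\kappa-1)/96$ in absolute value. A regret bound of degree $o(r^2)$ would therefore improve, in this regime, the bound on such families that follows from Alon (2009).

## References

- Abeille, M., Janz, D., and Pike-Burke, C. (2025). When and why randomised exploration works (in linear bandits). *ALT*.
- Alon, N. (2009). Perturbed identity matrices have high rank: Proof and applications. *Combinatorics, Probability and Computing*, 18.
- Arya, S., da Fonseca, G. D., and Mount, D. M. (2023). Economical convex coverings and applications. *SODA*.
- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32.
- Bakhtiari, A., Jamieson, K., Lattimore, T., and Ratliff, L. (2026). Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531.
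- Bakhtiari, A., Lattimore, T., and Szepesvári, C. (2025). Thompson sampling for bandit convex optimisation. *COLT*, PMLR 291:231–263.
- Bubeck, S., Dekel, O., Koren, T., and Peres, Y. (2015). Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*.
- Bubeck, S. and Eldan, R. (2015). The entropic barrier: A simple and optimal universal self-concordant barrier. *COLT*.
- DeVore, R. A. (2007). Deterministic constructions of compressed sensing matrices. *Journal of Complexity*, 23.
- Dong, S. and Van Roy, B. (2018). An information-theoretic analysis for Thompson sampling with many actions. *NeurIPS*.
- Du, S. S., Kakade, S. M., Wang, R., and Yang, L. F. (2020). Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.
- Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10.
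- Grant, J. A. and Leslie, D. S. (2020). On Thompson sampling for smoother-than-Lipschitz bandits. *AISTATS*.
- Hanneke, S. and Yang, L. (2015). Minimax analysis of active learning. *JMLR*, 16.
- Hazan, E. and Levy, K. (2014). Bandit convex optimization: Towards tight bounds. *NeurIPS*.
- Huang, H., Slomka, B. A., Tkocz, T., and Vritsiou, B.-H. (2022). Improved bounds for Hadwiger's covering problem via thin-shell estimates. *Journal of the European Mathematical Society*, 24.
- Lattimore, T., Szepesvári, C., and Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
- Li, X. (2026). Thompson sampling for non-monotone convex ridge bandits: Monotonicity is not needed for polynomial regret. arXiv:2609.10981.
- Liu, C., Yin, M., and Wang, Y.-X. (2023). No-regret linear bandits beyond realizability. *UAI*.
- Macbeath, A. M. (1952). A theorem on non-homogeneous lattices. *Annals of Mathematics*, 56.
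- Milman, V. D. and Pajor, A. (2000). Entropy and asymptotic geometry of non-symmetric convex bodies. *Advances in Mathematics*, 152.
- Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34.
- Russo, D. and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *JMLR*, 17.
- Shamir, O. (2013). On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*.
- Taylor, A. B., Hendrickx, J. M., and Glineur, F. (2017). Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161.
- Thompson, W. R. (1933). On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 25.

## A Details of Existing Methods

Lemma B.1 uses the information ratio of Russo and Van Roy (2016), which Bubeck et al. (2015) extended to priors on sequences. Bakhtiari et al. (2025) and Li (2026) bound this ratio through finite families of mutually uninformative losses. We follow that approach, and call such families stars by analogy with the star number of Hanneke and Yang (2015).

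The use of entrywise powers in Lemma C.2 is due to Alon (2009).

Lemma C.4 is a packing counterpart of the covering theorem of Arya et al. (2023), and we prove it directly. The proof combines the regions of Macbeath (1952), the net on an outer parallel surface of Dudley (1974), and the exponential tilts of Bubeck and Eldan (2015). Its volume estimate is a tilted form of an inequality of Milman and Pajor (2000), obtained by an entropy argument like that of Huang et al. (2022).

Bakhtiari et al. (2025) introduced the idea of defeating TS with convex losses that agree at each other's minimizers. Lemma B.2 is the standard argument of Auer et al. (2002). The polynomial construction of nearly orthogonal vectors appears in DeVore (2007).

## B Common Lemmas

We use the following covering fact. In a normed space of dimension at most $d$, a set of diameter at most one can be partitioned into at most
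$$
(1+4/s)^d\tag{2}
$$
parts of diameter at most $s$. To see this, take a maximal $s/2$-separated subset and compare the volumes of the balls of radius $s/4$ around its points with that of a ball of radius $1+s/4$.

### B.1 Reduction to Finite Families

For $\varepsilon\in(0,1]$, an *$\varepsilon$-star of size $m$* is a list of triples $(f_i,x_i,v_i)\in\mathcal F_\kappa\times\mathcal X\times\mathbb R$, $i\le m$, such that the quantities
$$
\delta_i=v_i-f_i(x_i),\qquad e_{ij}=f_i(x_j)-v_j
$$
satisfy, for every $i$,
$$
\varepsilon<\delta_i\le2\varepsilon,\qquad\sum_{j\ne i}e_{ij}^2\le(\varepsilon/100)^2.\tag{3}
$$
The star is *stationary* if also $\langle\nabla f_i(x_i),x_j-x_i\rangle\ge-\varepsilon$ for all $i,j$. Both properties pass to sublists.

**Lemma B.1.** Let $\varepsilon_0\in[1/T,1]$ and $S\ge1$. If every $\varepsilon$-star with $\varepsilon\in[\varepsilon_0,1]$ has size at most $S$, then for every prior,
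$$
\mathrm{BR}_T\le T\varepsilon_0+C\sqrt{dST}\,\log T .
$$
For stochastic priors, it suffices that the size bound holds for stationary stars.

*Proof.* By (2), partition $\mathcal X$ into at most $(1+8T)^d$ Borel cells of diameter at most $\rho=1/(2T)$. Let $Z$ be the cell containing $X^\star$.

Fix $t$ and condition on the history before round $t$. Put $\bar f=\mathbb E[f_t]$ and $f^z=\mathbb E[f_t\mid Z=z]$. These functions belong to $\mathcal F_\kappa$. Let $\nu$ be the law of $(f^Z,X^\star)$, and let $(F,X)$ and $(F',X')$ be independent with law $\nu$. Define
$$
\delta=\bar f(X)-F(X)\le1,\qquad I_t=\mathbb E\bigl(F(X')-\bar f(X')\bigr)^2 .
$$
The expected loss of TS is $\mathbb E\bar f(X)$. Both $f_t$ and $f^Z$ are $1$-Lipschitz on $\mathcal X$. Replacing $X^\star$ by a fixed point of its cell therefore gives $|\mathbb Ef_t(X^\star)-\mathbb EF(X)|\le2\rho$. Hence the conditional regret in round $t$ is at most $\mathbb E\delta+1/T$.

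Suppose for this paragraph that the prior is stochastic. Then $\langle\nabla f_t(X^\star),y-X^\star\rangle\ge0$ for $y\in\mathcal X$. For $x$ in the cell of $X^\star$, it follows that
$$
\langle\nabla f_t(x),y-x\rangle\ge\langle\nabla f_t(x)-\nabla f_t(X^\star),y-x\rangle+\langle\nabla f_t(X^\star),X^\star-x\rangle\ge-2\rho .
$$
Averaging over $f_t$ given $Z$, with $x$ and $y$ fixed, shows that almost surely
$$
\langle\nabla F(X),y-X\rangle\ge-1/T\ge-\varepsilon_0\qquad(y\in\mathcal X).\tag{4}
$$

Now consider the scales $\varepsilon_\ell=2^\ell\varepsilon_0<1$, $\ell\ge0$. There are at most $J=\lceil\log_2T\rceil$ of them. Let $E_\ell=\{\varepsilon_\ell<\delta\le2\varepsilon_\ell\}$ and $p_\ell=\nu(E_\ell)$, and discard the scales with $p_\ell=0$. Let $I_{t,\ell}$ be the expectation defining $I_t$, conditioned on both pairs lying in $E_\ell$. Then $\sum_\ell p_\ell^2I_{t,\ell}\le I_t$.

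Draw $m=\lfloor2S\rfloor+1$ independent pairs $(f_i,x_i)$ from $\nu(\cdot\mid E_\ell)$, and set $v_i=\bar f(x_i)$. By Markov's inequality, a given index violates the second condition in (3) with probability at most $2\cdot10^4SI_{t,\ell}/\varepsilon_\ell^2$. If this were at most $1/2$, some realization would have at least $m/2>S$ indices satisfying (3). These indices would form an $\varepsilon_\ell$-star, which is stationary in the stochastic case by (4). This contradicts the hypothesis, so $\varepsilon_\ell\le200\sqrt{SI_{t,\ell}}$. By the Cauchy–Schwarz inequality,
$$
\mathbb E\delta\le\varepsilon_0+\sum_\ell2\varepsilon_\ell p_\ell\le\varepsilon_0+400\sqrt{SJI_t}.
$$

Given the history, $X_t$ is independent of the losses and has the law of $X'$. Given also $X_t=x$, the observation has mean $\bar f(x)$, and it has mean $f^z(x)$ if we further condition on $Z=z$. Since $Y_t\in[0,1]$, Pinsker's inequality shows that the conditional mutual information between $Z$ and $(X_t,Y_t)$ is at least $2I_t$. The chain rule gives $2\,\mathbb E\sum_tI_t\le d\log(1+8T)$. Summing over rounds and using Cauchy–Schwarz again,
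$$
\mathrm{BR}_T\le T\varepsilon_0+1+400\sqrt{SJTd\log(1+8T)/2}.\qquad\square
$$

### B.2 A Hidden Arm

**Lemma B.2.** Let $N\ge2$, $n\ge1$, and $0<\varepsilon\le\frac18\sqrt{N/n}$. Suppose that $q_j$ and $q_j-\varepsilon$ lie in $[1/4,3/4]$ for all $j\le N$. In environment $i$, let arm $j$ return a Bernoulli observation with mean $q_j-\varepsilon\mathbf 1\{j=i\}$. If $i$ is uniform, then any policy plays an arm other than $i$ in at least $n/4$ of $n$ rounds, in expectation.

*Proof.* Let environment $0$ have means $q_j$, and let $n_i$ count the plays of arm $i$. Bounding the KL divergence by the $\chi^2$ divergence gives $\mathrm{KL}(\mathrm{Ber}(q_i)\|\mathrm{Ber}(q_i-\varepsilon))\le16\varepsilon^2/3$. The chain rule and Pinsker's inequality give
$$
\mathbb E_in_i\le\mathbb E_0n_i+n\varepsilon\sqrt{\tfrac83\mathbb E_0n_i}.
$$
Since $\sum_i\mathbb E_0n_i=n$, the average over $i$ is at most $n/N+n\varepsilon\sqrt{8n/(3N)}\le3n/4$. $\square$

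Two of the constructions use the bump
$$
b(x)=\bigl(\max\{0,1-4\|x\|^2\}\bigr)^2 .
$$
It is continuously differentiable, with $b(0)=1$ and $\nabla b(0)=0$, and it vanishes for $\|x\|\ge1/2$. For $\|x\|<1/2$, its Hessian is $-16(1-4\|x\|^2)I+128xx^\top$, whose eigenvalues lie in $[-16,32]$. Integrating along segments shows that $\nabla b$ is $32$-Lipschitz. In the same way, a finite sum of translates of $b$ with disjoint supports and coefficients in $[-\mu,\mu]$ has a $32\mu$-Lipschitz gradient.

## C Proofs for the Stochastic Analysis

### C.1 Proof of Theorem 3.1

For a star, write
$$
a_{ij}=\langle\nabla f_i(x_i),x_j-x_i\rangle,\qquad h_i(x)=f_i(x)-f_i(x_i)-\langle\nabla f_i(x_i),x-x_i\rangle .
$$
Computing $f_i(x_j)-f_i(x_i)$ in two ways gives
$$
a_{ij}+h_i(x_j)=\delta_i+v_j-v_i+e_{ij}.\tag{5}
$$

**Lemma C.1.** In a stationary $\varepsilon$-star, for all $i,j$,
$$
\|x_i-x_j\|^2\le7\kappa\varepsilon,\qquad-\varepsilon\le a_{ij}\le6\varepsilon,\qquad|v_i-v_j|\le4\varepsilon .
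$$

*Proof.* Let $i\ne j$. Adding (5) for $(i,j)$ and $(j,i)$ gives
$$
a_{ij}+a_{ji}+h_i(x_j)+h_j(x_i)\le4.02\,\varepsilon .
$$
Each of the first two terms is at least $-\varepsilon$. Each of the last two is at least $\|x_i-x_j\|^2/(2\kappa)\ge0$. This proves the first two claims. By (5), $v_i-v_j\le\delta_i+e_{ij}-a_{ij}\le4\varepsilon$, and exchanging $i$ and $j$ proves the third. $\square$

**Lemma C.2.** Let $k\ge1$ be an integer and $r_k=\binom{d+k+1}{k}$. Suppose that an $\varepsilon$-star, not necessarily stationary, satisfies $\gamma\|x_i-x_j\|^2\le\mu\varepsilon$ for all $i,j$. If $r_k\mu^{2k}\le1/2$, then its size $m$ is at most $4r_k$.

*Proof.* Define
$$
A_{ij}=\frac{v_j-f_i(x_i)-a_{ij}-\frac12\|x_j-x_i\|^2}{\delta_i}.
$$
Then $A_{ii}=1$. For fixed $i$, the entry $A_{ij}$ is a linear function of $(1,x_j,v_j-\frac12\|x_j\|^2)\in\mathbb R^{d+2}$. The homogeneous polynomials of degree $k$ in $d+2$ variables form a space of dimension $r_k$. Hence the matrix with entries $A_{ij}^k$ has rank at most $r_k$.

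For $i\ne j$, the numerator of $A_{ij}$ is $-e_{ij}-w_{ij}$, where $w_{ij}=\frac12\|x_j-x_i\|^2-h_i(x_j)$. By (1), $0\le w_{ij}\le\frac\gamma2\|x_j-x_i\|^2\le\mu\varepsilon/2$. Thus $|A_{ij}|\le\max\{2|e_{ij}|/\varepsilon,\mu\}$. Since $2|e_{ij}|/\varepsilon\le1$, (3) gives
$$
\sum_jA_{ij}^{2k}\le1+\sum_{j\ne i}(2e_{ij}/\varepsilon)^2+m\mu^{2k}\le2+m\mu^{2k}.
$$
The squared trace of a real square matrix is at most its rank times its squared Frobenius norm. Therefore
$$
m^2\le r_km(2+m\mu^{2k})\le2r_km+m^2/2 .\qquad\square
$$

*Proof of Theorem 3.1.* By Lemma C.1, a stationary star satisfies the distance hypothesis of Lemma C.2 with $\mu=7\gamma\kappa=7(\kappa-1)$. Since $\kappa-1\le1/30$, we have $k\le d$. Hence $r_k\le(3ed/k)^k\le(9d/k)^k$, and
$$
r_k\mu^{2k}\le\bigl(147e\,d(\kappa-1)^2/k\bigr)^k\le(147e/800)^k\le1/2 .
$$
Apply Lemma B.1 with $\varepsilon_0=1/T$ and $S=4(9d/k)^k$. If $\kappa-1\le1/(30\sqrt d)$, then $k=1$. $\square$

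### C.2 Proofs of Proposition 3.2 and Corollary 3.3

**Lemma C.3.** Let $\kappa<\infty$ and $G>0$, and let $u_1,\dots,u_N$ be unit vectors with $N\ge2$. Suppose that functions $g_1,\dots,g_N$ satisfy (1) and
$$
g_i(u_i)=0,\qquad\nabla g_i(u_i)=0,\qquad g_i(u_j)=G\quad(j\ne i).
$$
Then $V_T(d,\kappa)\ge\frac1{32}\min\{GT,\sqrt{NT}\}$.

*Proof.* Let $\varepsilon=\min\{G/4,\frac18\sqrt{N/T}\}$ and $s=\sqrt{\varepsilon/G}\le1/2$. The function $\tilde g_i(x)=\frac14+s^2g_i(x/s)$ satisfies (1). Its gradient vanishes at its unique minimizer $su_i\in\mathcal X=B/2$. As $\mathcal X$ has diameter one, $\frac14\le\tilde g_i\le\frac34$ and $\|\nabla\tilde g_i\|\le1$ on $\mathcal X$. Thus $\tilde g_i\in\mathcal F_\kappa$.

Under the uniform prior on these functions, TS plays only the points $su_j$, and $\tilde g_i(su_j)=\frac14+\varepsilon\mathbf 1\{j\ne i\}$. Lemma B.2 with $q_j=\frac14+\varepsilon$ gives $\mathrm{BR}_T\ge\varepsilon T/4$. $\square$

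*Proof of Proposition 3.2.* Put $\mu=(\kappa-1)/96$. Let $u_1,\dots,u_N$ be a largest family of unit vectors with $|\langle u_i,u_j\rangle|\le\mu$ for $i\ne j$. Their distances exceed one, so the bumps $b(\cdot-u_j)$ have disjoint supports. Define
$$
g_i(x)=\frac1{1+32\mu}\Bigl(\frac12\|x-u_i\|^2+\sum_{j\ne i}\langle u_i,u_j\rangle\,b(x-u_j)\Bigr).
$$
The sum of bumps has a $32\mu$-Lipschitz gradient. Also $32\mu\le(\kappa-1)/(\kappa+1)$, so $(1-32\mu)/(1+32\mu)\ge1/\kappa$. Hence $g_i$ satisfies (1).

The bumps in $g_i$ vanish near $u_i$, and $\frac12\|u_j-u_i\|^2=1-\langle u_i,u_j\rangle$. Once $N\ge2$, Lemma C.3 therefore applies with $G=1/(1+32\mu)\ge3/4$. It remains to bound $N$ from below.

For two independent uniform vectors in $\{\pm d^{-1/2}\}^d$, Hoeffding's inequality bounds the probability that their inner product exceeds $\mu$ in absolute value by $2e^{-\mu^2d/2}$. A union bound gives $N\ge\lfloor e^{\mu^2d/4}\rfloor\ge\frac12e^{\mu^2d/4}$.

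Next, let $p$ be the largest prime not exceeding $\sqrt d$. Bertrand's postulate gives $p\ge\max\{2,\sqrt d/2\}\ge d^{1/4}$. To each polynomial over $\mathbb F_p$ of degree at most $\lfloor\mu p\rfloor$, assign $p^{-1/2}$ times the indicator vector of its graph in $\mathbb F_p^2$. These are unit vectors in dimension $p^2\le d$. Two distinct polynomials agree in at most $\mu p$ points, so the inner products lie in $[0,\mu]$. Hence
$$
N\ge p^{\lfloor\mu p\rfloor+1}\ge\max\bigl\{2,\ d^{\,\mu\sqrt d/8}\bigr\}.\qquad\square
$$

*Proof of Corollary 3.3.* Suppose that statement 2 holds. For all large $d$, Theorem 3.1 applies with $k$ bounded independently of $d$. Theorem 3.4 covers the finitely many remaining dimensions. This proves statement 1.

If statement 2 fails, then $\sqrt d\,(\min\{\kappa_d,2\}-1)\to\infty$ along a subsequence. Given $a$, fix an integer $n>2a$ and take $T=d^n$. Proposition 3.2 and monotonicity in $\kappa$ give $V_T(d,\kappa_d)\ge cT$ for all large $d$ in the subsequence. This eventually exceeds $(2d\log T)^a\sqrt T$. $\square$

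### C.3 Proof of Theorem 3.4

**Lemma C.4.** Let the convex hull $P$ of $x_1,\dots,x_m\in\mathbb R^d$ have diameter at most $D$, and let $0<\eta\le D$. If
$$
\operatorname{dist}(2x_j-x_i,P)>\eta\qquad(i\ne j),
$$
then $m\le C^d(D/\eta)^{(d-1)/2}$.

*Proof.* The hypothesis forces the points to be distinct. Among three points on a line, reflecting the nearer outer point through the middle one gives a point of their hull. Hence $m\le2$ if $d=1$.

Let $d\ge2$, and normalize so that $D=1$ and $0\in P$. Put
$$
Q=P+\eta B,\qquad M_j=\{y:\ x_j+y\in Q\text{ and }x_j-y\in Q\}.
$$

*Step 1: disjoint bodies.* The sets $x_j+M_j/3$ lie in $Q$ and are pairwise disjoint. Indeed, suppose that $x_i+y/3=x_j+y'/3$ with $y\in M_i$, $y'\in M_j$, and $i\ne j$. Then
$$
2x_j-x_i=\tfrac12(x_i+y)+\tfrac12(x_j-y')\in Q,
$$
contrary to the hypothesis.

*Step 2: their volumes.* Let $\Psi_j(\theta)=\int_Qe^{\langle\theta,y-x_j\rangle}dy$. Since $x_j$ is interior to $Q$, this function tends to infinity with $\|\theta\|$. Let $\theta_j$ be a minimizer and $U_j=\Psi_j(\theta_j)$.

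For $y\in Q$ and $s\in(0,1)$, restricting the integral to $(1-s)y+sQ\subseteq Q$ gives
$$
U_j\ge s^de^{(1-s)\langle\theta_j,y-x_j\rangle}\Psi_j(s\theta_j)\ge s^de^{(1-s)\langle\theta_j,y-x_j\rangle}U_j .
$$
Take logarithms, divide by $1-s$, and let $s\uparrow1$. Since $x_j+\eta B\subseteq Q$, we obtain
$$
\langle\theta_j,y-x_j\rangle\le d\quad(y\in Q),\qquad\|\theta_j\|\le d/\eta .\tag{6}
$$

The density $p(y)=U_j^{-1}e^{\langle\theta_j,y-x_j\rangle}\mathbf 1_Q(y)$ has mean $x_j$, because $\nabla\Psi_j(\theta_j)=0$. The average $\zeta$ of two independent samples from $p$ has density
$$
\tilde p(z)=2^d\int p(z+y)\,p(z-y)\,dy .
$$
This density is log-concave, since a convolution of log-concave densities is log-concave (Prékopa, 1973). Jensen's inequality and the nonnegativity of the KL divergence give
$$
\log\tilde p(x_j)\ge\mathbb E\log\tilde p(\zeta)\ge\mathbb E\log p(\zeta)=-\log U_j .
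$$
As $\tilde p(x_j)=2^d\operatorname{vol}(M_j)/U_j^2$, we conclude that
$$
\operatorname{vol}(M_j)\ge2^{-d}U_j .\tag{7}
$$

*Step 3: clusters are small.* Call a set $\mathcal J$ of indices a *cluster* if $\langle\theta_j,x_j-x_i\rangle\le8d$ for all $i,j\in\mathcal J$. Choose $j\in\mathcal J$ with the smallest $U_j$. The set $x_i+M_i/3$ has centroid $x_i$. By Step 1, Jensen's inequality, and (7),
$$
U_j\ge\sum_{i\in\mathcal J}\int_{x_i+M_i/3}e^{\langle\theta_j,y-x_j\rangle}dy\ge\sum_{i\in\mathcal J}e^{-8d}3^{-d}\operatorname{vol}(M_i)\ge|\mathcal J|\,(6e^8)^{-d}U_j .
$$
Thus a cluster has at most $(6e^8)^d$ elements.

*Step 4: few clusters suffice.* The indices with $\|\theta_j\|\le8d$ form one cluster. By (6), every other index satisfies $Rd/2<\|\theta_j\|\le Rd$ for a power of two $R\in[16,2/\eta]$. Fix $R$ and consider these indices. Put
$$
r=R^{-1/2}\le1/4,\qquad u_j=\theta_j/\|\theta_j\|,\qquad y_j=x_j+u_j .
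$$
By (6), $\langle u_j,y-x_j\rangle\le2/R\le r/2$ for $y\in Q$. Hence $1-r/2\le\operatorname{dist}(y_j,P)\le1$.

Take a maximal $r$-separated subset of the points $y_j$. The open balls of radius $r/2$ around its points are disjoint. They lie in $P_+\setminus P_-$, where $P_\pm=P+(1\pm r)B$. Since $P_-\supseteq\frac{1-r}{1+r}P_+$ and $P_+\subseteq3B$,
$$
\operatorname{vol}(P_+\setminus P_-)\le2dr\,3^d\operatorname{vol}(B).
$$
The subset therefore has at most $2d\,6^dR^{(d-1)/2}$ points.

Assign each $y_j$ to a point of the subset within distance $r$. If $y_i$ and $y_j$ are assigned to the same point, then
$$
4\langle u_j-u_i,x_j-x_i\rangle\le\|y_j-y_i\|^2\le4/R .
$$
Adding $\langle u_i,x_j-x_i\rangle\le2/R$ gives $\langle u_j,x_j-x_i\rangle\le3/R$, and so $\langle\theta_j,x_j-x_i\rangle\le3d$. The indices assigned to one point thus form a cluster.

Since $d\ge2$, the sum over $R$ is geometric with ratio at least $\sqrt2$. With Step 3, we obtain
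$$
m\le(6e^8)^d\bigl(1+8d\,6^d(2/\eta)^{(d-1)/2}\bigr)\le C^d\eta^{-(d-1)/2}.\qquad\square
$$

**Lemma C.5.** A stationary $\varepsilon$-star has size at most $C^d\min\{\kappa,1/\varepsilon\}^{(d-1)/4}$.

*Proof.* Let $W=\operatorname{conv}\{x_j-x_l:j,l\le m\}$, and let $\|\cdot\|_W$ be the norm on its linear span with unit ball $W$. The points have diameter at most one in this norm. By Lemma C.1,
$$
|\langle\nabla f_i(x_i),x_j-x_l\rangle|=|a_{ij}-a_{il}|\le7\varepsilon
$$
for all $i,j,l$. Consequently, $|a_{ij}|\le7\varepsilon\|x_j-x_i\|_W$.

By (2), split the indices into at most $2801^d$ groups of $W$-diameter at most $1/700$. By Lemma C.1, split each of these into at most $401$ groups in which the values $v_i$ differ by at most $\varepsilon/100$. Fix one of the resulting groups, and let $P$ be the convex hull of its points. For distinct $i,j$ in the group, (5) gives
$$
|h_i(x_j)-\delta_i|\le0.03\,\varepsilon\le0.03\,\delta_i .
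$$
The function $h_i$ is convex and $h_i(x_i)=0$. Hence
$$
h_i\le1.03\,\delta_i\ \text{ on }P,\qquad h_i(2x_j-x_i)\ge2h_i(x_j)\ge1.94\,\delta_i .
$$

The function $h_i$ is also nonnegative and satisfies (1). Evaluating the upper bound in (1) at $y=x-\nabla h_i(x)$ gives $\|\nabla h_i(x)\|^2\le2h_i(x)$. Using that upper bound again,
$$
2h_i(y)\le\bigl(\sqrt{2h_i(x)}+\|y-x\|\bigr)^2\qquad(x,y\in\mathbb R^d).
$$
Thus $\sqrt{2h_i}$ is $1$-Lipschitz, and
$$
\operatorname{dist}(2x_j-x_i,P)\ge\bigl(\sqrt{3.88}-\sqrt{2.06}\bigr)\sqrt{\delta_i}>\sqrt\varepsilon/2 .
$$
By Lemma C.1, $P$ has diameter at most $D=\min\{1,\sqrt{7\kappa\varepsilon}\}$. Apply Lemma C.4 with $\eta=\sqrt\varepsilon/2\le D$, and sum over the groups. $\square$

*Proof of Theorem 3.4.* Lemmas B.1 and C.5 give a universal constant $C_0\ge1$ such that, for every $\varepsilon_0\in[1/T,1]$,
$$
V_T(d,\kappa)\le T\varepsilon_0+C\bigl(C_0\min\{\kappa,1/\varepsilon_0\}\bigr)^{(d-1)/8}\sqrt T\log T .
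$$
Here the factor $\sqrt{dC^d}$ from those lemmas has been absorbed into $C\,C_0^{(d-1)/8}$.

The choice $\varepsilon_0=1/T$ gives the first entry of the minimum. For the second, take $\varepsilon_0=C_0T^{-4/(d+7)}\ge1/T$. If $\varepsilon_0\le1$, both terms are at most $CT^{(d+3)/(d+7)}\log T$. Otherwise, $V_T(d,\kappa)\le T\le C_0T^{(d+3)/(d+7)}$. $\square$

### C.4 Proof of Proposition 3.5

We use the convex case of the interpolation theorem of Taylor et al. (2017). Let $\beta>0$, and let $(u_j,p_j,w_j)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ be finitely many triples. There is a convex function $\psi$ on $\mathbb R^d$ with a $\beta$-Lipschitz gradient, $\psi(u_j)=w_j$, and $\nabla\psi(u_j)=p_j$ if and only if
$$
w_j\ge w_l+\langle p_l,u_j-u_l\rangle+\frac{\|p_j-p_l\|^2}{2\beta}\qquad\text{for all }j,l.\tag{8}
$$

*Proof of Proposition 3.5.* Put $\omega=\min\{\kappa/42,T^{4/(d+7)}\}\ge1$ and $\tau=\omega^{-1/4}$. There are $N\ge\max\{2,\tau^{-(d-1)}\}$ unit vectors $u_1,\dots,u_N$ with pairwise distances at least $\tau$. For $d=1$, take $\pm1$. For $d\ge2$, a maximal $\tau$-separated subset of the unit ball of $\mathbb R^{d-1}$ has at least $\tau^{-(d-1)}$ points by volume. Lift it to the upper hemisphere and add the south pole.

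Let $\lambda=8/\tau^2$ and $\beta=(\lambda+1)^2/2\ge\lambda$. Fix $i$ and prescribe
$$
(p_i,w_i)=(-u_i,0),\qquad(p_j,w_j)=(\lambda u_j,3)\quad(j\ne i).
$$
We check (8) for $j\ne l$, using $\langle u_l,u_j-u_l\rangle=-\frac12\|u_j-u_l\|^2$.

- If $j,l\ne i$, the right side is $3-\frac\lambda2(1-\lambda/\beta)\|u_j-u_l\|^2\le3$.
- If $l=i$, it is at most $\frac12\|u_j-u_i\|^2+1\le3$.
- If $j=i$, it is at most $3-\lambda\tau^2/2+1=0$.

Let $\psi_i$ be the resulting interpolant, and define
$$
g_i(x)=\frac{\frac12\|x\|^2-\frac12+\psi_i(x)}{42\,\omega}.
$$
Since $1+\beta\le42/\tau^4=42\omega$, the function $g_i$ satisfies (1) with condition number $42\omega\le\kappa$. The other hypotheses of Lemma C.3 hold with $G=1/(14\omega)$.

The inequality $\omega\le T^{4/(d+7)}$ is equivalent to $T/\omega\ge\omega^{(d-1)/8}\sqrt T$. Hence
$$
V_T(d,\kappa)\ge\frac1{32}\min\Bigl\{\frac T{14\omega},\sqrt{NT}\Bigr\}\ge\frac1{448}\,\omega^{(d-1)/8}\sqrt T,
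$$
which is the first claim.

For the second claim, apply Lemma C.3 with condition number one, two opposite unit vectors, $g_i(x)=\frac12\|x-u_i\|^2$, and $G=2$. $\square$

## D Proofs for the Adversarial Analysis

Write
$$
\Gamma=\gamma^{d/(d+4)}T^{(d+2)/(d+4)}=(\gamma^2T)^{d/(2d+8)}\sqrt T .
$$

### D.1 Proof of Theorem 4.1

By (2), partition $\mathcal X$ into at most $(1+8\sqrt{\gamma/\varepsilon})^d$ cells within which $\gamma\|x-y\|^2\le\varepsilon/4$. One cell suffices if $\gamma=0$. Take $k=d$ and $\mu=1/4$ in Lemma C.2. Then $r_d=\binom{2d+1}{d}\le4^d$ and $r_d\mu^{2d}\le1/2$. Applying that lemma in each cell shows that every $\varepsilon$-star has size at most
$$
4^{d+1}\bigl(1+8\sqrt{\gamma/\varepsilon}\bigr)^d .
$$

Choose $\varepsilon_0=\max\{1,\Gamma\}/T\in[1/T,1]$. Then $\gamma/\varepsilon_0\le(\gamma^2T)^{2/(d+4)}$. Lemma B.1 therefore applies with $S=C^d\bigl(1+(\gamma^2T)^{d/(d+4)}\bigr)$. We have $T\varepsilon_0\le1+\Gamma$ and $\sqrt{ST}\le C^d(\sqrt T+\Gamma)$, which proves the theorem. $\square$

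### D.2 Proof of Proposition 4.2

Proposition 3.5 gives $V_T^{\mathrm{adv}}(d,\kappa)\ge\sqrt T/32$. If $\gamma^2T\le1$, then $\Gamma\le\sqrt T$ and the claim follows. Assume that $\gamma^2T>1$. It suffices to prove the lower bound $c\Gamma$.

*The prior.* Put $r=\frac14(\gamma^2T)^{-1/(d+4)}$, and let $z_1,\dots,z_N$ be a maximal $r$-separated subset of $B/4$. By volume, $N\ge(\gamma^2T)^{d/(d+4)}>1$. Set
$$
n=\lfloor T/2\rfloor,\qquad\lambda=\frac T{T-n}\in[1,2],\qquad a=1-\frac\gamma2,\qquad\varepsilon=\min\Bigl\{\frac{\gamma r^2}{64},\ \frac18\sqrt{N/n}\Bigr\}.
$$
Let $\mathcal X=B/2$, draw $i$ uniformly from $\{1,\dots,N\}$, and define
$$
f_t(x)=\begin{cases}\frac12+\frac a2\|x\|^2-\varepsilon\,b\bigl((x-z_i)/r\bigr),&t\le n,\\[2pt]\frac a2\|x-\lambda z_i\|^2,&t>n.\end{cases}
$$

*Membership in $\mathcal F_\kappa$.* The gradient of the bump term is Lipschitz with constant $32\varepsilon/r^2\le\gamma/2$. Since $a+\gamma/2=1$ and $a-\gamma/2=1/\kappa$, all the losses satisfy (1).

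For $t\le n$, the values on $\mathcal X$ lie in $[1/4,3/4]$. Also $\nabla f_t(z_i)=az_i$, so $\|\nabla f_t(x)\|\le\|z_i\|+\|x-z_i\|\le1$ on $\mathcal X$. For $t>n$, the bounds on values and gradients follow from $\lambda z_i\in\mathcal X$.

*The regret.* The sum of the losses is strongly convex. Its gradient at $z_i$ is $a\bigl(n+(T-n)(1-\lambda)\bigr)z_i=0$. Thus $X^\star=z_i$, and TS plays only the points $z_j$.

Let $\mathbb E_t$ denote expectation given the history before round $t$. Given this history, $X_t$ and $X^\star$ are independent and identically distributed. For $t>n$, the conditional regret is therefore
$$
a\lambda\bigl(\mathbb E_t\|X^\star\|^2-\|\mathbb E_tX^\star\|^2\bigr)\ge0 .
$$
For $t\le n$, the quadratic terms cancel in expectation, and the expected regret is $\varepsilon\,\mathbb P(X_t\ne X^\star)$.

The first $n$ rounds form the experiment of Lemma B.2 with $q_j=\frac12+\frac a2\|z_j\|^2$. Hence $\mathrm{BR}_T\ge n\varepsilon/4$. Finally, $n\ge T/3$, $T\gamma r^2=\Gamma/16$, and $\sqrt{NT}\ge\Gamma$. It follows that $\mathrm{BR}_T\ge c\Gamma$. $\square$
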